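\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\M{\mathcal{M}}
\def\gS{\mathcal{S}}
\def\gT{\mathcal{T}}
\def\gP{\mathcal{P}}
\def\sR{\mathbb{R}}
\def\id{\mathrm{id}}
\def\grad{\mathrm{grad}}
\def\hess{\mathrm{Hess}}
\def\Exp{\mathrm{Exp}}
\def\Retr{\mathrm{Retr}}
\def\eu{\mathrm{e}}
\def\Ch{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Sharp local rates for Riemannian acceleration \\ via extrapolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian nonlinear acceleration extrapolates $k$ gradient steps using regularized least-squares weights. Han, Mishra, Jawanpuria and Gao proved that it asymptotically multiplies the distance $d_0$ to a nondegenerate minimizer by at most $\kappa\tau_k$, where $\kappa$ is the condition number and $\tau_k$ is the Chebyshev rate, if the regularization is $\lambda=d_0^s$ with $2<s<8/3$. We prove the error bound $W_kd_0+O(\sqrt\lambda+d_0^4/\sqrt\lambda)$, where $W_k$ is the exact worst-case factor. We show that $W_k<1$ and $W_k\le9\tau_k$ for every $k$ and $\kappa$, and we compute $\lim_kW_k/\tau_k$, which is below $2.84$. The admissible exponents become $2<s<6$, and both endpoints are sharp for $k\ge 2$. The bound also covers non-isolated minimizers and non-isometric vector transports.
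\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\M}f(x) \label{problem}
\end{equation}
for a smooth function $f$ on a Riemannian manifold $\M$. The basic solver for \eqref{problem} is Riemannian gradient descent (RGD) \cite{boumal}, which is slow when the Hessian at the solution is ill conditioned. Riemannian nonlinear acceleration (RiemNA), due to Han, Mishra, Jawanpuria and Gao \cite{han}, speeds it up by forming a weighted average $\bar x$ of the iterates $x_0,\dots,x_k$. As in the Euclidean method of \cite{scieur20}, the weights solve a least-squares problem with a regularization parameter $\lambda$.

Let $x^*$ be a local minimizer and $d_0=d(x_0,x^*)$. Suppose that the linearization of RGD at $x^*$ has its spectrum in $[0,\sigma]$, with $0<\sigma<1$, and set
\begin{equation}
\mu=1-\sigma,\qquad \kappa=\frac1\mu,\qquad \beta=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad \tau_k=\frac{2}{\beta^{-k}+\beta^k}. \label{constants}
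\end{equation}
The main theorem of \cite{han} (Theorem 1 there) has the form
\begin{equation}
d(\bar x,x^*)\le \kappa\,S\,d_0\sqrt{1+O(d_0^8/\lambda^3)}+O\big(d_0^2+d_0^3/\sqrt\lambda\big), \label{old}
\end{equation}
where $S\ge\tau_k$ is the value of a regularized Chebyshev problem. For $\lambda=d_0^s$ with $2<s<8/3$, it yields the factor $\kappa\tau_k$ as $d_0\to0$. For large $\kappa$, this factor exceeds one until $k$ is of order $\sqrt\kappa\log\kappa$. It therefore certifies no progress at the short memory depths used in practice.

This raises the question of \emph{how much one extrapolation really reduces the distance to the solution, and how little regularization it needs}. We answer both parts, with matching upper and lower bounds. Our contributions are the following.
\begin{itemize}
\item We prove that $d(\bar x,x^*)\le W_kd_0+O(\sqrt\lambda+d_0^4/\sqrt\lambda)$, where the factor $W_k$ cannot be lowered (Theorem \ref{thm_main}). The minimizers may form a submanifold, and the retraction and vector transport may be any smooth ones.

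\item We replace the prefactor $\kappa$ by an absolute constant: $\tau_k\le W_k\le9\tau_k$, and $W_k<1$ for every $k\ge1$. We find the exact limit of $W_k/\tau_k$ as $k\to\infty$. For $k\le\sqrt\kappa$ we determine $1-W_k$ up to absolute constants (Theorem \ref{thm_linear}).

\item We enlarge the range of exponents to $2<s<6$. The largest range we know of in earlier work is $2<s<4$, in the Euclidean case \cite{scieur18}. A cubic objective attains the term $d_0^4/\sqrt\lambda$, and the new range cannot be enlarged (Theorem \ref{thm_lower} and Proposition \ref{prop_range}).
\end{itemize}

\section{Related work on nonlinear acceleration}

Regularized nonlinear acceleration was introduced in \cite{scieur20}. Our error decomposition follows the pattern of that paper and of \cite{han}. The closest later result is \cite[Proposition 4.3]{scieur18}. It gives an asymptotic accelerated rate for the Euclidean residual when $\lambda$, divided by the squared norm of the residual matrix, is of order $d_0^r$ with $0<r<2$. This corresponds to $2<s<4$. Passing from such a residual bound to the distance costs a factor $\kappa$.

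Other analyses control the weights by different means. In \cite{barre} they are subject to an $\ell_1$ constraint, and the nonlinear result of \cite{lerman} uses a similar cap. In \cite{wei}, restart tests keep the least-squares problem well conditioned. The study of reduced rank extrapolation in \cite{sidi} assumes uniformly well-conditioned Krylov matrices, and the local theory of Riemannian Anderson mixing in \cite{li} assumes bounded coefficients. We keep the weights of \cite{han} and make no assumption on their size or on the Krylov matrix.

On quadratics, unregularized extrapolation is equivalent to the minimal residual method \cite{walker}. Its error norm is known to decrease monotonically on positive definite systems \cite{fong}. We are not aware of an earlier determination of the worst-case decrease in this norm of the kind given in Theorem \ref{thm_linear}. The proof uses three classical tools: the Bernstein--Szeg\H{o} construction of nearly extremal weighted polynomials \cite{szego}, worst-case spectra with $k+1$ points \cite{greenbaum}, and the derivative at zero of the residual polynomial as a measure of progress \cite{hanke}.

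\section{Preliminaries}

\paragraph{Riemannian geometry.}
The manifold $\M$ is smooth and finite dimensional. We write $d$ for the distance, $\Exp$ for the exponential map, and $\Gamma_x^y$ for parallel transport along the short geodesic between nearby points. Throughout, $\Retr$ is a smooth retraction. The vector transport $\gT_x^y:T_x\M\to T_y\M$ is linear, depends smoothly on nearby points $x,y$, and satisfies $\gT_x^x=\id$. It need not be an isometry. We refer to \cite{boumal} for these notions.

\paragraph{Chebyshev polynomials.}
Let $\gP_k$ be the set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$. Write $\beta=\eu^{-\phi}$, so that $\sqrt\mu=\tanh(\phi/2)$, $\phi\ge2\sqrt\mu$ and $\tau_k=1/\cosh k\phi$. We parametrize $[\mu,1]$ by
\begin{equation}
t=\mu\cos^2(\vartheta/2)+\sin^2(\vartheta/2),\qquad 0\le\vartheta\le\pi. \label{param}
\end{equation}
The shifted Chebyshev polynomials $\Ch_j(t)=\cos j\vartheta$ satisfy
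\begin{equation}
\Ch_j(0)=\cosh j\phi,\qquad \Ch_j'(0)=-\frac{j\sinh j\phi}{\sqrt\mu}. \label{cheb}
\end{equation}
In particular, $\tau_k\Ch_k$ belongs to $\gP_k$ and is bounded by $\tau_k$ in absolute value on $[\mu,1]$.

\section{Riemannian nonlinear acceleration}

Fix a depth $k\ge1$ and a stepsize $\eta>0$. Algorithm \ref{alg} recalls one cycle of the method of \cite{han}. For weights $c\in\sR^{k+1}$ with $c^\top1=1$ and partial sums $\theta_i=\sum_{j\le i}c_j$, it uses the average
\begin{equation}
\bar x_c=\Retr_{x_k}\Big(-\sum_{i=0}^{k-1}\theta_ir_i\Big). \label{avg}
\end{equation}
This is the scheme (Avg.2) of \cite{han}, written with a general retraction and transport. In the Euclidean case it equals $\sum_ic_ix_i$. Their recursive scheme (Avg.1) is treated in Section \ref{sect_avg}.

\begin{algorithm}[h]
\caption{One cycle of RGD with RiemNA \cite{han}}
\label{alg}
\begin{algorithmic}[1]
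\STATE \textbf{Input:} a point $x_0$ and a parameter $\lambda>0$.
\STATE Set $x_{i+1}=\Retr_{x_i}(-\eta\,\grad f(x_i))$ for $0\le i<k$.
\STATE Set $r_i=-\eta\,\gT_{x_i}^{x_k}\grad f(x_i)$ for $0\le i\le k$.
\STATE Let $c^*$ minimize $\|\sum_{i=0}^kc_ir_i\|^2+\lambda\|c\|_2^2$ subject to $c^\top1=1$.
\STATE \textbf{Output:} $\bar x=\bar x_{c^*}$.
\end{algorithmic}
\end{algorithm}

\section{Sharp convergence bounds for Riemannian gradient descent}

This section states the main theorem and the estimates that lead to it. All proofs are in the appendices. We work near a local minimizer $x^\circ$, under two assumptions.

\begin{assumption}\label{as_smooth}
Near $x^\circ$, the function $f$ is $C^2$ and has a Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{as_mb}
The point $x^\circ$ lies on an embedded $C^1$ submanifold $\gS$ of local minimizers. For each $x\in\gS$, we have $\ker\hess f(x)=T_x\gS$, and the nonzero eigenvalues of $\eta\,\hess f(x)$ lie in $[\mu,1]$.
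\end{assumption}

The setting of \cite{han} is the case $\gS=\{x^\circ\}$. The kernel condition is the Morse--Bott property, which for $C^2$ functions is equivalent to the local Polyak--\L{}ojasiewicz inequality \cite{rebjock}.

Given $x_0$ near $x^\circ$, let $x^*$ be a point of $\gS$ nearest to $x_0$, and put $d_0=d(x_0,x^*)$. The positive constants $K$ and $\delta$, and those implicit in $O(\cdot)$, may depend on $\M$, $f$, $x^\circ$, $\eta$, $\sigma$, $k$, $\Retr$ and $\gT$. They never depend on $x_0$, $\lambda$ or $c$.

\paragraph{Linearized iterates and error decomposition.}
Define
\[
\Delta_x=\Exp_{x^*}^{-1}(x),\qquad e_0=\Delta_{x_0},\qquad A=\eta\,\hess f(x^*),\qquad G=\id-A.
\]
Since $x^*$ is a nearest point, $e_0$ is orthogonal to $T_{x^*}\gS=\ker A$. All the vectors $G^ie_0$ thus lie in $(\ker A)^\perp$, where the spectrum of $A$ is contained in $[\mu,1]$.

\begin{lemma}\label{lem_lin}
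Under Assumptions \ref{as_smooth} and \ref{as_mb}, for $x_0$ near $x^\circ$ and $0\le i\le k$,
\[
\Delta_{x_i}=G^ie_0+O(d_0^2),\qquad \Gamma_{x_k}^{x^*}r_i=-AG^ie_0+O(d_0^2).
\]
\end{lemma}

We identify $c\in\sR^{k+1}$ with the polynomial $c(z)=\sum_ic_iz^i$. The \emph{minimal residual error} is
\begin{equation}
e_k=p_k(A)e_0,\qquad\text{where $p_k$ minimizes $\|Ap(A)e_0\|$ over $p\in\gP_k$.} \label{minres}
\end{equation}
The vector $e_k$ is unique even when $p_k$ is not. We split the error as
\[
\Delta_{\bar x}=\underbrace{e_k}_{\text{linear term}}+\underbrace{c^*(G)e_0-e_k}_{\text{stability}}+\underbrace{\Delta_{\bar x}-c^*(G)e_0}_{\text{nonlinearity}}.
\]
Unlike in \cite{han,scieur20}, the linear term here involves no regularization.

\paragraph{The linear term.}
The polynomial in \eqref{minres} minimizes $\|Ae_k\|$, whereas we need a bound on $\|e_k\|$. This mismatch is the origin of the prefactor $\kappa$ in \eqref{old}.

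\begin{definition}
The \emph{worst-case factor} $W_k=W_k(\sigma)$ is the supremum of $\|e_k\|/\|e_0\|$ over all symmetric matrices $A$, of any size, with spectrum in $[\mu,1]$, and all $e_0\ne0$.
\end{definition}

\begin{theorem}[The worst-case factor]\label{thm_linear}
Let $0<\sigma<1$ and $k\ge1$.
\begin{enumerate}[(1)]
\item We have $\tau_k\le W_k\le\min\{9,\kappa\}\,\tau_k$ and $W_k\le(1+k/\kappa)^{-1}$.
\item As $k\to\infty$, the ratio $W_k/\tau_k$ converges to
\[
C_\sigma=\min_{0<\alpha<1}\frac{8}{(1+\sqrt\mu)^2\,\alpha\,\big(\sqrt{1-\alpha}+\sqrt{1-\mu\alpha}\big)\big(\sqrt{1+\alpha}+\sqrt{1+\mu\alpha}\big)}<2.84.
\]
\item If $k^2\le\kappa$, then
\[
\frac{X}{301}\le1-W_k\le444X,\qquad\text{where}\quad X=\frac k\kappa\max\Big\{1,\frac{k}{\log(\eu\kappa/k^2)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
As $\sigma\to1$, the constant $C_\sigma$ tends to $2.8388\ldots$. In the range of part (3), $1-\tau_k$ is of order $k^2/\kappa$, while $k$ plain gradient steps gain $1-\sigma^k$, which is of order $k/\kappa$. So the worst-case gain in distance from a single extrapolation exceeds that of RGD by more than a constant factor only when $k\gg\log\kappa$.
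\end{remark}

\paragraph{The stability term.}
Define linear maps from $\sR^{k+1}$ to $T_{x^*}\M$ by
\[
Rc=\sum_{i=0}^kc_i\Gamma_{x_k}^{x^*}r_i,\qquad \hat Rc=-A\,c(G)e_0.
\]
Parallel transport is an isometry, so $c^*$ minimizes $\|Rc\|^2+\lambda\|c\|_2^2$ subject to $c(1)=1$. Also,
\[
\rho:=\|Ae_k\|=\min_{c(1)=1}\|\hat Rc\|.
\]
A least-squares problem is most sensitive when its matrix is nearly singular and its optimal residual is large. The next lemma shows that this combination cannot occur for $\hat R$.

\begin{lemma}\label{lem_krylov}
Let $\Lambda=(4\kappa+1)^k$. Then $\rho\|c\|_2\le\Lambda\|\hat Rc\|$ for all $c\in\sR^{k+1}$. Moreover, there is $\hat c$ with $\hat c(1)=1$, $\hat c(G)e_0=e_k$ and $\|\hat c\|_2\le\Lambda$.
\end{lemma}

This lets us handle perturbations $R-\hat R$ that are much larger than $\sqrt\lambda$.

\begin{lemma}[Error from the weights]\label{lem_stab}
If $\|R-\hat R\|\le\epsilon$ in operator norm, then for every $\lambda>0$,
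\[
\|c^*\|_2\le\Lambda\Big(2+\frac{3\epsilon}{\sqrt\lambda}\Big),\qquad \|c^*(G)e_0-e_k\|\le6\kappa\Lambda\Big(\sqrt\lambda+\frac{\epsilon^2}{\sqrt\lambda}\Big).
\]
\end{lemma}

\paragraph{The nonlinearity term.}
The weights may grow as $d_0\to0$, so we must track how the averaging error depends on them.

\begin{lemma}[Error from the averaging]\label{lem_avg}
Under Assumptions \ref{as_smooth} and \ref{as_mb}, there are $K,\delta>0$ such that, if $d(x_0,x^\circ)\le\delta$, $c(1)=1$ and $\|c\|_2d_0\le\delta$, then $\bar x_c$ is defined and
\[
\|\Delta_{\bar x_c}-c(G)e_0\|\le K\big(\|c\|_2\,d_0^2+\|c(G)e_0\|^2\big).
\]
\end{lemma}

Together, the three estimates give the main result.

\begin{theorem}[Convergence of RiemNA with RGD iterates]\label{thm_main}
Under Assumptions \ref{as_smooth} and \ref{as_mb}, for each $k\ge1$ there are $K,\delta>0$ with the following property. Let $d(x_0,x^\circ)\le\delta$, $\lambda>0$ and $\lambda\ge Kd_0^6$, and put
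\[
\Xi=\sqrt\lambda+\frac{d_0^4}{\sqrt\lambda}.
\]
Then the output of Algorithm \ref{alg} satisfies
\begin{align}
\|\Delta_{\bar x}-e_k\|&\le K\,\Xi, \label{track}\\
d(\bar x,x^*)&\le W_k\,d_0+K\,\Xi\le\min\Big\{9\tau_k,\frac1{1+k/\kappa}\Big\}d_0+K\,\Xi, \label{dist}\\
\|\grad f(\bar x)\|&\le\tau_k\|\grad f(x_0)\|+K\,\Xi. \label{gradient}
\end{align}
\end{theorem}

\begin{remark}
The remainder is small compared with $d_0$ when $\lambda^{1/2}\ll d_0\ll\lambda^{1/6}$. The corresponding range for \eqref{old} is $\lambda^{1/2}\ll d_0\ll\lambda^{3/8}$. As in \cite{han}, the constants in the remainder depend on $k$. Ours grow exponentially in $k$ through $\Lambda$, and we do not claim that this growth is optimal.
\end{remark}

The remainder is smallest for $\lambda$ of order $d_0^4$, a value outside both earlier ranges. It can be chosen without knowing $d_0$ or $\sigma$.

\begin{proposition}[Restarted RiemNA]\label{prop_restart}
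Under Assumptions \ref{as_smooth} and \ref{as_mb}, restart Algorithm \ref{alg} from its output, using $\lambda=\|\eta\,\grad f(x_0)\|^4$ in each cycle and stopping if the gradient vanishes. For every $k\ge1$ and every initial point close enough to $x^\circ$, the outputs converge to a point of $\gS$, and each cycle satisfies
\[
d(\bar x,\gS)\le W_k\,d(x_0,\gS)+O\big(d(x_0,\gS)^2\big).
\]
If $k\ge2\sqrt\kappa$, then $W_k<1/3$.
\end{proposition}

\section{Tightness in the regularization parameter}

We now show that both terms of $\Xi$ are needed in \eqref{track}, already for $\M=\sR^k$ with its standard retraction and transport. Let $k\ge2$, choose distinct $g_1,\dots,g_{k-1}\in(0,\sigma^2)$, and take $\eta=1$ and
\begin{equation}
f(u,v)=\frac{1-\sigma}2u^2+\sum_{j=1}^{k-1}\frac{1-g_j}2v_j^2-\frac13u^3-u^2v_1. \label{cubic}
\end{equation}
Assumptions \ref{as_smooth} and \ref{as_mb} hold with $\gS=\{0\}$. Since the dimension is $k$, we have $e_k=0$ for every $x_0$. The whole error is therefore remainder.

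\begin{theorem}[Lower bound on the remainder]\label{thm_lower}
For the objective \eqref{cubic} there are $\gamma,\gamma'>0$ such that the following hold for all $0<d\le\gamma$.
\begin{enumerate}[(1)]
\item If $0<\lambda\le\gamma^2d^4$, then $\|\bar x\|\ge\gamma d^4/\sqrt\lambda$ for some $x_0$ with $\|x_0\|=d$.
\item If $0<\lambda\le d^2$, then $\sup_{\|x_0\|\le d}\|\bar x\|\ge\gamma'(\sqrt\lambda+d^4/\sqrt\lambda)$.
\end{enumerate}
\end{theorem}

This gives the sharp form of the asymptotic rate in \cite[Proposition 2]{han}.

\begin{proposition}[Exact asymptotic rate and range]\label{prop_range}
Under Assumptions \ref{as_smooth} and \ref{as_mb}, let $\lambda=\lambda_0d_0^s$ with fixed $\lambda_0>0$, and define
\[
\mathcal R(f)=\limsup_{x_0\to x^\circ,\ x_0\notin\gS}\frac{d(\bar x,x^*)}{d_0}.
\]
\begin{enumerate}[(1)]
\item If $2<s<6$, then $\mathcal R(f)\le W_k$, and the supremum of $\mathcal R(f)$ over quadratic objectives is $W_k$.
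\item If $s\le2$, or if $s\ge6$ and $k\ge2$, then $\mathcal R(f)>W_k$ for some $f$ and $\lambda_0$. For $s>6$, the objective \eqref{cubic} has $\mathcal R(f)=\infty$ for every $\lambda_0$.
\end{enumerate}
\end{proposition}

\section{The recursive averaging scheme}\label{sect_avg}

The scheme (Avg.1) of \cite{han} returns $\tilde x_k$, where
\begin{equation}
\tilde x_0=x_0,\qquad \tilde x_i=\Exp_{\tilde x_{i-1}}\Big(\frac{c_i}{\theta_i}\Exp^{-1}_{\tilde x_{i-1}}(x_i)\Big). \label{rec}
\end{equation}
It is undefined when a partial sum $\theta_i$ vanishes, so some control of these sums is necessary. One can always obtain it by visiting the pairs $(c_i,x_i)$ in order of decreasing weight. The partial sums then form a concave sequence that starts at or above $1/(k+1)$ and ends at $1$. Hence all of them are at least $1/(k+1)$.

\begin{lemma}\label{lem_rec}
Fix $\omega>0$. Lemma \ref{lem_avg} holds for the average \eqref{rec}, computed in any order whose partial sums satisfy $|\theta_i|\ge\omega$, with $K$ and $\delta$ also depending on $\omega$.
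\end{lemma}

The averaging enters the upper bounds only through Lemma \ref{lem_avg}, and the lower bounds are Euclidean. All the results above therefore hold for \eqref{rec} with sorted weights. They hold for the original order whenever its partial sums stay bounded away from zero.

\section{Concluding remarks and perspectives}

Near a minimizer, RiemNA reproduces the minimal residual method up to an error of order $\sqrt\lambda+d_0^4/\sqrt\lambda$, and this order is attained. It reduces the distance at the Chebyshev rate up to an absolute constant, and it is a local contraction at every memory depth.

The results are local, and we have not determined how the largest admissible neighbourhood depends on $k$. The best constant in $W_k\le C\tau_k$, uniformly over $k$ and $\sigma$, also remains open. By Theorem \ref{thm_linear} it lies between $2.83$ and $9$.

\appendix

\section{Proof of Theorem \ref{thm_linear}}

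Let $\nu$ be the spectral measure of $e_0$, so that $\int q\,d\nu=\langle q(A)e_0,e_0\rangle$. Every finitely supported positive measure on $[\mu,1]$ arises in this way. For the upper bounds we may assume $\|e_0\|=1$ and $e_k\ne0$. Then $\nu$ has more than $k$ atoms, and for $j\le k$ the minimizer $p_j\in\gP_j$ in \eqref{minres} is unique. Its normal equations are
\begin{equation}
\int t^3p_jq\,d\nu=0\quad(\deg q<j),\qquad\text{and hence}\qquad \int t^2p_jp\,d\nu=\|Ae_j\|^2\quad(p\in\gP_j). \label{normal}
\end{equation}
So $p_j$ is the orthogonal polynomial of degree $j$ for $t^3d\nu$, and its $j$ zeros lie in $[\mu,1]$.

\subsection{Proof of part (1)}

\emph{Contraction.} Expand $1/p_k(t)=1+ht+h't^2+\cdots$ at zero. Here $h=-p_k'(0)$ is the sum of the reciprocals of the zeros. Thus $h\ge k$, and also $h'\ge0$. We have $1-p_k(1+ht+h't^2)=t^3q$ with $\deg q<k$. Multiplying by $p_k$ and using \eqref{normal} gives
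\[
\|e_k\|\ge\int p_k\,d\nu=\int p_k^2\,(1+ht+h't^2)\,d\nu\ge(1+\mu h)\|e_k\|^2.
\]
Therefore
\begin{equation}
\|e_k\|\le\frac1{1+\mu h}\le\frac1{1+\mu k}. \label{contraction}
\end{equation}

\emph{Upper bounds in terms of $\tau_k$.} For every $p\in\gP_k$,
\begin{equation}
\|e_k\|\le\kappa\|Ae_k\|\le\kappa\max_{[\mu,1]}|t\,p(t)|. \label{weighted}
\end{equation}
The choice $p=\tau_k\Ch_k$ gives $W_k\le\kappa\tau_k$.

Suppose next that $k\phi\ge1$. Let $m=\lceil1/\phi\rceil\le k$ and $n=k+1$, and set
\[
Q=\frac{\Ch_n}{\Ch_n(0)}-\frac{\Ch_{n-m}}{\Ch_{n-m}(0)}.
\]
Then $Q(0)=0$, and \eqref{cheb} gives
\[
\sqrt\mu\,|Q'(0)|=n\tanh n\phi-(n-m)\tanh(n-m)\phi\ge m\tanh n\phi,\qquad \max_{[\mu,1]}|Q|\le\frac{1+\eu^{m\phi}}{\cosh n\phi}.
\]
Applying \eqref{weighted} to $p(t)=Q(t)/(tQ'(0))$ yields
\[
W_k\le\frac{1+\eu^{m\phi}}{m\sqrt\mu\,\sinh n\phi}.
\]
We have $1+\eu^{m\phi}\le(1+\eu)\eu^\phi$ and $\sinh n\phi\ge\eu^\phi\sinh k\phi$. By concavity of $\tanh$, we also have $m\sqrt\mu\ge m\tanh\frac1{2m}\ge\tanh\frac12$. Hence
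\[
W_k\sinh k\phi\le\frac{1+\eu}{\tanh(1/2)}<8.1.
\]
This also holds when $k\phi<1$, because $W_k\le1$. In both cases $W_k^2\cosh^2k\phi\le1+8.1^2<81$, that is, $W_k\le9\tau_k$.

\emph{Lower bound.} Let $t_0<\dots<t_k$ be the extreme points of $\Ch_k$ in $[\mu,1]$, and let $\ell_j$ be the value at zero of the $j$th Lagrange polynomial for these nodes. The sign of $\ell_j$ is $(-1)^j=\Ch_k(t_j)$, so $\sum_j|\ell_j|=1/\tau_k$. Take the probability measure $\nu=\tau_k\sum_j|\ell_j|\delta_{t_j}$. Then
\[
1=\sum_j\ell_jp_k(t_j)\le\tau_k^{-1}\int|p_k|\,d\nu\le\tau_k^{-1}\|e_k\|.
\]
This proves $W_k\ge\tau_k$. \qed

\subsection{Proof of part (2)}

\emph{Step 1: reduction to a weighted Chebyshev problem.} For $0<a<\mu$ let
\[
w_a(t)=\frac{t^2}{\sqrt{t^2-a^2}},\qquad E_k(a)=\min_{p\in\gP_k}\max_{[\mu,1]}|w_ap|.
\]
Put $Y=(\int(t^2-a^2)p_k^2\,d\nu)^{1/2}>0$, and let $p$ attain $E_k(a)$. By \eqref{normal} and the Cauchy--Schwarz inequality,
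\[
2a\|e_k\|Y\le a^2\|e_k\|^2+Y^2=\|Ae_k\|^2=\int\sqrt{t^2-a^2}\,p_k\cdot w_ap\,d\nu\le Y E_k(a).
\]
Hence
\begin{equation}
W_k\le\frac{E_k(a)}{2a}. \label{reduction}
\end{equation}

\emph{Step 2: nearly extremal polynomials.} For $y<\mu$ define
\[
B_y(z)=\tfrac12\big((1-z)\sqrt{1-y}+(1+z)\sqrt{\mu-y}\big).
\]
Its only zero lies in $(1,\infty)$, and $|B_y(\eu^{i\vartheta})|^2=t-y$ under \eqref{param}. So the rational function $F_a=B_0^4/(B_aB_{-a})$ has no zeros or poles in the closed unit disc and is positive on $[-1,1]$. On the unit circle,
\[
F_a(\eu^{i\vartheta})=w_a(t)\,\eu^{i\psi(\vartheta)},
\]
with $\psi$ smooth and $\psi(0)=\psi(\pi)=0$. Write $1/F_a(z)=\sum_{j\ge0}b_jz^j$. The $b_j$ are real and absolutely summable. Set $g(a)=F_a(\beta)$ and $P_k=\sum_{j=0}^kb_j\Ch_{k-j}$. As $k\to\infty$, uniformly in $\vartheta$,
\begin{equation}
w_a(t)P_k(t)=w_a(t)\,\mathrm{Re}\Big(\eu^{-ik\vartheta}\sum_{j\le k}b_j\eu^{ij\vartheta}\Big)=\cos\big(k\vartheta+\psi(\vartheta)\big)+o(1). \label{equi}
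\end{equation}
In addition, $2\beta^kP_k(0)=\sum_{j\le k}b_j(\beta^j+\beta^{2k-j})\to1/g(a)$. Since $\tau_k/(2\beta^k)\to1$, we obtain
\begin{equation}
\tau_kP_k(0)\to\frac1{g(a)},\qquad \limsup_{k\to\infty}\frac{E_k(a)}{\tau_k}\le g(a). \label{asymp}
\end{equation}

We have $B_y(\beta)=(\sqrt{\mu(1-y)}+\sqrt{\mu-y})/(1+\sqrt\mu)$. So for $a=\mu\alpha$, the quantity $g(a)/(2a)$ is the expression minimized in the definition of $C_\sigma$. Its denominator vanishes at $\alpha=0$ and has derivative tending to $-\infty$ as $\alpha\to1$. The minimum is therefore attained at an interior point. From now on $a$ denotes such a minimizer, so that
\begin{equation}
\frac{g(a)}{2a}=C_\sigma,\qquad a\,g'(a)=g(a). \label{stationary}
\end{equation}
By \eqref{reduction} and \eqref{asymp}, $\limsup_kW_k/\tau_k\le C_\sigma$.

\emph{Step 3: a matching instance.} For large $k$, the function $k\vartheta+\psi(\vartheta)$ increases from $0$ to $k\pi$. Let $t_0<\dots<t_k$ be the points at which it equals $0,\pi,\dots,k\pi$. Let $\ell_j$ again be the values at zero of the Lagrange polynomials, and define
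\[
Z=\sum_j\frac{|\ell_j|}{w_a(t_j)},\qquad \nu_j=\frac{|\ell_j|}{Z\,w_a(t_j)},\qquad m_k=\sum_j\nu_j\frac{a^2}{t_j^2-a^2}.
\]
By \eqref{equi}, $P_k(0)=\sum_j\ell_jP_k(t_j)=(1+o(1))Z$. Thus $\tau_kZ\to1/g(a)$.

Take the probability measure $\nu=\sum_j\nu_j\delta_{t_j}$. The values $y_j=p_k(t_j)$ minimize $\sum_j\nu_jt_j^2y_j^2$ subject to $\sum_j\ell_jy_j=1$, so they are proportional to $\ell_j/(\nu_jt_j^2)$. This gives
\begin{equation}
\|e_k\|^2=\frac{\sum_j\ell_j^2/(\nu_jt_j^4)}{\big(\sum_j\ell_j^2/(\nu_jt_j^2)\big)^2}=\frac1{a^2Z^2}\cdot\frac{m_k}{(1+m_k)^2}. \label{instance}
\end{equation}

We claim that $m_k\to1$. For $a'\in(0,\mu)$, let $p$ attain $E_k(a')$. By the Cauchy--Schwarz inequality,
\[
1=\sum_j\ell_jp(t_j)\le E_k(a')Z\sum_j\nu_j\frac{w_a(t_j)}{w_{a'}(t_j)}\le E_k(a')Z\sqrt{1+m_k(1-a'^2/a^2)}.
\]
The sequence $m_k$ is bounded. By \eqref{asymp} applied to $a'$, each of its limit points $m$ satisfies
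\[
g(a')^2\big(1+m(1-a'^2/a^2)\big)\ge g(a)^2\qquad\text{for all }a'\in(0,\mu).
\]
Equality holds at $a'=a$, so the derivative of the left side vanishes there. With \eqref{stationary}, this gives $m=ag'(a)/g(a)=1$, as claimed. Now \eqref{instance} shows that $\|e_k\|/\tau_k\to g(a)/(2a)=C_\sigma$.

\emph{Step 4: the numerical bound.} For $0\le\mu\le1$ we have
\[
(1+\sqrt\mu)^4(1-0.9\mu)\ge(1+15\mu)(1-0.9\mu)\ge1.
\]
Taking $\alpha=0.9$ therefore gives $C_\sigma\le8/\big(0.9(1+\sqrt{0.1})(1+\sqrt{1.9})\big)<2.84$. \qed

\subsection{Proof of part (3)}

Write $L=\log(\eu/(\mu k^2))\ge1$. Then $X=\mu\max\{k,k^2/L\}\le1$.

\emph{Lower bound on $1-W_k$.} We may assume $\|e_k\|\ge1/2$. It suffices to prove $h\ge k^2/(300L)$. Indeed, together with $h\ge k$, this gives $\mu h\ge X/300$, and then \eqref{contraction} gives $1-\|e_k\|\ge X/301$. For $k\le2$ the claim follows from $h\ge k$, so let $k\ge3$.

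Put $D_i=\|Ae_i\|^2-\|Ae_k\|^2$ and $M_i=\int t^3p_i^2\,d\nu$. Expand $(1-p_k)/t$ in the orthogonal polynomials $p_0,\dots,p_{k-1}$. By \eqref{normal} the coefficients are $D_i/M_i$, and evaluation at zero gives
\[
h=\sum_{i<k}\frac{D_i}{M_i}.
\]
Comparing $p_{i+1}$ with $(1-t)p_i$, and using $(1-t)^2\le1-t$, shows that $M_i\le D_i-D_{i+1}$. Let $n=\lfloor k/3\rfloor\ge k/5$. The inequality $1-1/x\le\log x$ and the Cauchy--Schwarz inequality yield
\begin{equation}
h\ge\sum_{i=n}^{2n-1}\frac{D_i}{D_i-D_{i+1}}\ge\sum_{i=n}^{2n-1}\frac1{\log(D_i/D_{i+1})}\ge\frac{n^2}{\log(D_n/D_{2n})}. \label{hbound}
\end{equation}

To bound $D_n$, let $T_{n+1}$ be the standard Chebyshev polynomial and define $p\in\gP_n$ by $tp(t)=(1-T_{n+1}(1-2t))/(2(n+1)^2)$. Comparing $p_n$ with $p$ gives $D_n\le\|Ae_n\|^2\le n^{-4}$. To bound $D_{2n}$, compare $p_k$ with $\tau_n\Ch_np_{2n}$. This gives $\|Ae_k\|\le\tau_n\|Ae_{2n}\|$, and so
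\[
D_{2n}\ge\|Ae_k\|^2\sinh^2n\phi\ge\frac{\mu^2}4\cdot4\mu n^2=\mu^3n^2.
\]
Thus $\log(D_n/D_{2n})\le3\log(25/(\mu k^2))\le12L$, and \eqref{hbound} gives $h\ge k^2/(300L)$.

\emph{Upper bound on $1-W_k$.} For $k=1$ we have $1-W_1\le1-\tau_1\le2\mu\le2X$. For $k\ge2$, define
\[
\sqrt b=\min\Big\{\frac12,\frac{L}{6k}\Big\},\qquad w=\frac\mu b,\qquad Y=\frac{\mu k}{\sqrt b}.
\]
Then $Y\le6X$. Since $k\sqrt b\ge1/6$, also $w\le6Y$. If $w\ge1$ the claim is trivial, so assume $\mu<b$.

Let $t_j=b+(1-b)\sin^2\frac{j\pi}{2(k-1)}$, $0\le j<k$, be the extreme points of the Chebyshev polynomial of degree $k-1$ for $[b,1]$. Let $\ell_j$ now be the values at $\mu$ of their Lagrange polynomials. The sum $Z=\sum_j|\ell_j|$ is the modulus at $\mu$ of that Chebyshev polynomial, which is at most its modulus at zero. Hence
\[
Z\le\exp\big(2k\operatorname{artanh}\sqrt b\big)\le\eu^{3k\sqrt b}\le\eu^{L/2}=\sqrt{\frac{\eu}{\mu k^2}}\le\frac{10}{\sqrt w}.
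\]
Take $\nu=\delta_\mu+(w/Z)\sum_j|\ell_j|\delta_{t_j}$, which has mass $1+w$. Let $P(t)=\prod_j(1-t/t_j)$, and write $p_k=P+tq$ with $\deg q<k$. Comparing $p_k$ with $P$ gives
\[
\frac{wb^4}Z\sum_j|\ell_j|\,q(t_j)^2\le\int t^2p_k^2\,d\nu\le\mu^2.
\]
Lagrange interpolation and the Cauchy--Schwarz inequality then give $\mu|q(\mu)|\le Zw^{3/2}\le10w$. Since $t_j\ge b+3j^2/(4k^2)$,
\[
1-P(\mu)\le\mu\sum_j\frac1{t_j}\le\frac\mu b+\mu\int_0^\infty\frac{dx}{b+3x^2/(4k^2)}\le w+2Y.
\]
So $p_k(\mu)\ge1-11w-2Y$, and
\[
W_k\ge\frac{|p_k(\mu)|}{\sqrt{1+w}}\ge1-12w-2Y\ge1-74Y\ge1-444X.
\]
This completes the proof of Theorem \ref{thm_linear}. \qed

\section{Proofs of the convergence results}

We use normal coordinates centred at $x^*$, so that a point $x$ is identified with $\Delta_x$. For small $x,y,v$, Taylor's theorem gives
\begin{equation}
\begin{gathered}
\Retr_x(v)=x+v+O(\|v\|^2),\qquad \eta\,\grad f(x)=Ax+O(\|x\|^2),\\
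\gT_x^y=\id+O(\|x\|+\|y\|),\qquad \Gamma_x^{x^*}=\id+O(\|x\|).
\end{gathered}
\label{taylor}
\end{equation}
The expansion of the gradient uses Assumption \ref{as_smooth} and $\grad f(x^*)=0$. The centres and orthonormal frames of these charts range over a compact set, so the constants are uniform in $x^*$.

\subsection{Proof of Lemma \ref{lem_lin}}

By \eqref{taylor}, $x_{i+1}=Gx_i+O(\|x_i\|^2)$. Since $\|G\|\le1$ and $k$ is fixed, induction gives $x_i=G^ie_0+O(d_0^2)$. Hence $-\eta\,\grad f(x_i)=-AG^ie_0+O(d_0^2)$. This vector has norm $O(d_0)$, so applying $\gT_{x_i}^{x_k}$ and then $\Gamma_{x_k}^{x^*}$ changes it by $O(d_0^2)$ each time. \qed

\subsection{Proof of Lemma \ref{lem_krylov}}

Let $c\ne0$. Factor $c=q_1q_2$, where the monic polynomial $q_1$ collects the complex zeros $\zeta$ of $c$ with $|1-\zeta|\le\mu/2$. Both factors are real, and $q_2(1)\neq0$. Let $j=\deg q_1$.

A zero of $q_1$ satisfies $1+|\zeta|\le2+\mu/2=(4\kappa+1)\mu/2$. A zero of $q_2$ satisfies $1+|\zeta|\le2+|1-\zeta|\le(4\kappa+1)|1-\zeta|$. The $\ell_1$ norm of the coefficients is submultiplicative, so
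\begin{equation}
\|q_2\|_1\le(4\kappa+1)^{k-j}|q_2(1)|,\qquad \|c\|_1\le\Lambda(\mu/2)^j|q_2(1)|. \label{coeff}
\end{equation}
For a zero $\zeta$ of $q_1$ and a vector $v$ in the complexification of $(\ker A)^\perp$,
\[
\|(G-\zeta)v\|\ge\|Av\|-|1-\zeta|\,\|v\|\ge(\mu/2)\|v\|.
\]
Consequently,
\begin{equation}
\|\hat Rc\|\ge(\mu/2)^j\|\hat Rq_2\|\ge(\mu/2)^j|q_2(1)|\,\rho. \label{image}
\end{equation}
The first claim follows from \eqref{coeff}, \eqref{image} and $\|c\|_2\le\|c\|_1$.

For the second claim, let $c$ minimize $\|\hat Rc\|$ subject to $c(1)=1$. If $\rho>0$, the first claim gives $\|c\|_2\le\Lambda$. If $\rho=0$, then \eqref{image} shows that $q_2/q_2(1)$ is also a minimizer, and its norm is at most $\Lambda$ by \eqref{coeff}. Every minimizer $\hat c$ satisfies $\hat c(G)e_0=e_k$. \qed

\subsection{Proof of Lemma \ref{lem_stab}}

Take $\hat c$ from Lemma \ref{lem_krylov}. Put $h=c^*-\hat c$, $E=R-\hat R$ and $N=(\|Rh\|^2+\lambda\|h\|_2^2)^{1/2}$. Since $h(1)=0$, the optimality conditions for $c^*$ and $\hat c$ give
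\begin{equation}
N^2=-\langle R\hat c,Rh\rangle-\lambda\,\hat c^\top h,\qquad \langle\hat R\hat c,\hat Rh\rangle=0. \label{opt}
\end{equation}
Writing $R\hat c=\hat R\hat c+E\hat c$, we obtain
\begin{equation}
N^2\le|\langle\hat R\hat c,Rh\rangle|+\Lambda(\epsilon+\sqrt\lambda)N. \label{Nbound}
\end{equation}

We claim that $|\langle\hat R\hat c,Rh\rangle|\le2\Lambda\epsilon N$. If $\rho\le2\Lambda\epsilon$, this follows from $\|\hat R\hat c\|=\rho$. If $\rho>2\Lambda\epsilon$, then Lemma \ref{lem_krylov} gives
\[
\|Eh\|\le\epsilon\|h\|_2\le\frac{\Lambda\epsilon}\rho\|\hat Rh\|\le\frac12\|\hat Rh\|.
\]
Hence $\|\hat Rh\|\le2\|Rh\|\le2N$. The second identity in \eqref{opt} now yields
\[
|\langle\hat R\hat c,Rh\rangle|=|\langle\hat R\hat c,Eh\rangle|\le\rho\,\|Eh\|\le\Lambda\epsilon\|\hat Rh\|\le2\Lambda\epsilon N,
\]
which proves the claim.

By \eqref{Nbound}, $N\le\Lambda(3\epsilon+\sqrt\lambda)$. The bound on $c^*$ follows from $\|h\|_2\le N/\sqrt\lambda$. Finally,
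\[
\|h(G)e_0\|\le\kappa\|\hat Rh\|\le\kappa N\Big(1+\frac\epsilon{\sqrt\lambda}\Big)\le3\kappa\Lambda\frac{(\sqrt\lambda+\epsilon)^2}{\sqrt\lambda}\le6\kappa\Lambda\Big(\sqrt\lambda+\frac{\epsilon^2}{\sqrt\lambda}\Big),
\]
and $h(G)e_0=c^*(G)e_0-e_k$. \qed

\subsection{Proof of Lemma \ref{lem_avg}}

Note that $\|c\|_2\ge(k+1)^{-1/2}$ and $|\theta_i|\le\sqrt{k+1}\,\|c\|_2$. The proof of Lemma \ref{lem_lin} shows that $r_i=(G^{i+1}-G^i)e_0+O(d_0^2)$ in coordinates. Summation by parts gives
\[
v:=-\sum_{i<k}\theta_ir_i=c(G)e_0-G^ke_0+O(\|c\|_2d_0^2).
\]
Since $\|c\|_2d_0\le\delta$, we have $\|v\|=O(\|c(G)e_0\|+d_0)=O(\delta)$. For small $\delta$, the point $\bar x_c=\Retr_{x_k}(v)$ is thus defined and equals $x_k+v+O(\|v\|^2)$. Substituting $x_k=G^ke_0+O(d_0^2)$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm_main}}

By Lemma \ref{lem_lin}, Lemma \ref{lem_stab} applies with $\epsilon=O(d_0^2)$. It gives
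\begin{equation}
\|c^*\|_2=O\big(1+d_0^2/\sqrt\lambda\big),\qquad \|c^*(G)e_0-e_k\|=O(\Xi). \label{two}
\end{equation}
If $\delta$ is small and $\lambda\ge Kd_0^6$ with $K$ large, then $\|c^*\|_2d_0=O(d_0+d_0^3/\sqrt\lambda)$ is small enough for Lemma \ref{lem_avg}.

Next, $\|c^*(G)e_0\|=O(d_0)$. For $\lambda\ge d_0^4$ this follows from the first bound in \eqref{two}. For $\lambda<d_0^4$ it follows from the second, because $\|e_k\|\le d_0$ and $\Xi\le2d_0^4/\sqrt\lambda=O(d_0)$. Lemma \ref{lem_avg} now gives
\[
\|\Delta_{\bar x}-c^*(G)e_0\|=O\big(d_0^2+d_0^4/\sqrt\lambda\big).
\]
Since $2d_0^2\le\Xi$, this and \eqref{two} prove \eqref{track}. The definition of $W_k$ and Theorem \ref{thm_linear} then give \eqref{dist}.

The last display also shows that $\|\Delta_{\bar x}\|=O(d_0)$. By \eqref{taylor} and \eqref{track},
\[
\eta\|\grad f(\bar x)\|=\|Ae_k\|+O(\Xi),\qquad \eta\|\grad f(x_0)\|=\|Ae_0\|+O(d_0^2).
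\]
The inequality $\|Ae_k\|\le\tau_k\|Ae_0\|$ gives \eqref{gradient}. \qed

\subsection{Proof of Proposition \ref{prop_restart}}

For small $d_0$, \eqref{taylor} gives $\mu d_0/2\le\|\eta\,\grad f(x_0)\|\le2d_0$. So the gradient vanishes only when $x_0\in\gS$. Otherwise Theorem \ref{thm_main} applies with $\Xi=O(d_0^2)$, which proves the bound for one cycle.

Fix $\bar W\in(W_k,1)$. In a small ball around $x^\circ$, a cycle multiplies the distance to $\gS$ by at most $\bar W$ and moves the point by at most $2d_0$. The total displacement is thus at most $2/(1-\bar W)$ times the initial distance to $\gS$. By induction, the outputs stay in the ball if the initial point is close enough to $x^\circ$. They form a Cauchy sequence, whose limit lies in $\gS$ because $\gS$ is locally closed.

If $k\ge2\sqrt\kappa$, then $k\phi\ge4$ and $W_k\le9/\cosh4<1/3$. \qed

\subsection{Proof of Lemma \ref{lem_rec}}

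In normal coordinates, $\Exp_x(v)-x-v$ is smooth, vanishes at $x=0$, and vanishes to second order at $v=0$. Hence
\begin{equation}
\Exp_x(v)=x+v+O(\|x\|\,\|v\|^2). \label{expcubic}
\end{equation}
Relabel the pairs $(c_i,x_i)$ in the order in which they are visited. We prove by induction that
\begin{equation}
\theta_i\tilde x_i=\sum_{j\le i}c_jx_j+O(\|c\|_2^2d_0^3). \label{induction}
\end{equation}
This is clear for $i=0$. If it holds for $i-1$, then $\theta_{i-1}(\tilde x_{i-1}-x_i)=O(\|c\|_2d_0)$. Define
\[
v=\Exp_{x_i}^{-1}(\tilde x_{i-1}),\qquad v'=\frac{\theta_{i-1}}{\theta_i}v.
\]
Then $\theta_iv'=\theta_{i-1}v=O(\|c\|_2d_0)$. Since $|\theta_{i-1}|,|\theta_i|\ge\omega$, both $v$ and $v'$ are $O(\delta)$. Parametrizing the geodesic in \eqref{rec} from $x_i$ shows that $\tilde x_i=\Exp_{x_i}(v')$. Applying \eqref{expcubic} to $v$ and $v'$ gives
\[
\theta_i\tilde x_i-\theta_{i-1}\tilde x_{i-1}=c_ix_i+O\big(d_0(|\theta_i|\,\|v'\|^2+|\theta_{i-1}|\,\|v\|^2)\big)=c_ix_i+O(\|c\|_2^2d_0^3).
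\]
This proves \eqref{induction}. For $i=k$ we have $\theta_k=1$, and the error is $O(\|c\|_2d_0^2)$ because $\|c\|_2d_0\le\delta$. In the original labels, $\sum_jc_jx_j=c(G)e_0+O(\|c\|_2d_0^2)$ by Lemma \ref{lem_lin}. \qed

\section{Proofs of the tightness results}

\subsection{Proof of Theorem \ref{thm_lower}}

For part (1), we choose a starting point at which the least-squares problem is nearly singular. Put $\xi=\sqrt\lambda/d^2$, so that $d$ and $\xi$ are both small.

\emph{Step 1: rescaling.} Let $a=1/(\sigma^2-g_1)$. For a real parameter $w$, set
\[
V=(w+a,1,\dots,1)\in\sR^{k-1},\qquad x_0=\big(d\sqrt{1-d^2\|V\|^2},\,d^2V\big).
\]
Then $\|x_0\|=d$. Write the gradient iterates as $x_i=(dU_i,d^2V_{1,i},\dots,d^2V_{k-1,i})$ for $i\le k+1$. They satisfy
\begin{equation}
U_{i+1}=\sigma U_i+dU_i^2+2d^2U_iV_{1,i},\qquad V_{1,i+1}=g_1V_{1,i}+U_i^2,\qquad V_{j,i+1}=g_jV_{j,i}\quad(j\ge2). \label{scaled}
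\end{equation}
These quantities are continuous in $(d,w)$ up to $d=0$. There $U_i=\sigma^i$, $V_{1,i}=wg_1^i+a\sigma^{2i}$, and $V_{j,i}=g_j^i$ for $j\ge2$. Define linear forms on $\sR^{k+1}$ by
\[
m_0(c)=\sum_ic_i(U_{i+1}-U_i),\qquad m_j(c)=\sum_ic_i(V_{j,i+1}-V_{j,i}),\qquad n(c)=\sum_ic_i(U_i^2+2dU_iV_{1,i}).
\]
At $d=0$ they are
\begin{gather*}
m_0(c)=(\sigma-1)c(\sigma),\qquad m_1(c)=w(g_1-1)c(g_1)+a(\sigma^2-1)c(\sigma^2),\\
m_j(c)=(g_j-1)c(g_j)\quad(j\ge2),\qquad n(c)=c(\sigma^2).
\end{gather*}
After division by $d^4$, the objective that defines $c^*$ is
\[
J(c)=\frac{m_0(c)^2}{d^2}+\sum_{j=1}^{k-1}m_j(c)^2+\xi^2\|c\|_2^2.
\]

\emph{Step 2: choice of $w$.} Consider the map $Mc=(c(1),m_0(c),m_2(c),\dots,m_{k-1}(c))\in\sR^k$, which omits $m_1$. At $d=0$ it is surjective and independent of $w$. Its kernel is then spanned by $(z-1)\Pi(z)$, where
\[
\Pi(z)=(z-\sigma)\prod_{j\ge2}(z-g_j).
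\]
For bounded $w$ and small $d$, we can therefore choose a unit vector $q$ spanning $\ker M$, and the solution $c^0\perp q$ of $Mc^0=(1,0,\dots,0)$, both continuous in $(d,w)$. The restriction of $M$ to $q^\perp$ has a uniformly bounded inverse.

At $d=0$ we have $q(g_1)\ne0$ and $n(q)=q(\sigma^2)\ne0$. In particular, $m_1(q)$ is a nonconstant affine function of $w$. Let $w_0$ be its zero. At $(0,w_0)$, the vectors $q$ and $c^0$ span the multiples of $\Pi$ of degree at most $k$. The form $m_1$ vanishes on $q$ but not on $(z-g_1)\Pi(z)$. Hence $m_1(c^0)\ne0$ there.

By continuity, there are $b_0>0$ and a compact interval $I$ around $w_0$ such that, for $w\in I$ and small $d$,
\[
|m_1(c^0)|\ge b_0,\qquad |n(q)|\ge b_0.
\]
For small $d$ and $\xi$, the intermediate value theorem provides $w\in I$ with $m_1(q)=\xi$. We fix this $w$. The constants below are uniform in $d$ and $\xi$.

\emph{Step 3: the weights are large.} Let $J^*=J(c^*)$. Since $J^*\le J(c^0)=O(1)$, we have $\xi\|c^*\|_2=O(1)$ and $m_0(c^*)=O(d)$. Write
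\[
c^*=c^0+yq+h,\qquad h\perp q.
\]
Each entry of $Mh$ is at most $\sqrt{J^*}$ in absolute value, so $\|h\|_2=O(\sqrt{J^*})$.

Put $\chi=m_1(c^*)$. Stationarity of $J$ at $c^*$ in the feasible directions $q$ and $c^*-c^0$ gives, respectively,
\[
\chi+\xi y=0,\qquad J^*=\chi\,m_1(c^0)+\xi^2(c^*)^\top c^0=O(|\chi|+\xi).
\]
Applying $m_1$ to the decomposition of $c^*$ now yields
\[
m_1(c^0)=\chi-\xi y-m_1(h)=2\chi+O\big(\sqrt{|\chi|+\xi}\big).
\]
The left side has modulus at least $b_0$. So there is a constant $b_1>0$ such that $|\chi|\ge b_1$ for small $\xi$. Hence $|y|\ge b_1/\xi$.

\emph{Step 4: the output.} The first coordinate of $\bar x$ is $\bar u=d\sum_ic_i^*U_i$. By \eqref{scaled},
\[
(1-\sigma)\bar u=-d\,m_0(c^*)+d^2n(c^*)=d^2\big(y\,n(q)+O(1)\big).
\]
For small $\xi$ this gives $|\bar u|\ge b_0b_1d^2/(2\xi)$. Since $d^2/\xi=d^4/\sqrt\lambda$, part (1) follows.

\emph{Proof of part (2).} Start from $x_0=(\varepsilon\sqrt\lambda,0)$, with a small constant $\varepsilon\in(0,1)$. Then $\|x_0\|\le d$ and $\|r_i\|=O(\varepsilon\sqrt\lambda)$. Comparing $c^*$ with the uniform weights shows that $c^*_i=1/(k+1)+O(\varepsilon)$. For small $\varepsilon$, all weights therefore exceed $1/(2k+2)$. All iterates have nonnegative coordinates, so
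\[
\|\bar x\|\ge\frac{\varepsilon\sqrt\lambda}{2k+2}.
\]
If $\lambda>\gamma^2d^4$, then $d^4/\sqrt\lambda<\sqrt\lambda/\gamma^2$ and this bound suffices. Otherwise we combine it with part (1). \qed

\subsection{Proof of Proposition \ref{prop_range}}

For $2<s<6$ we have $\lambda/d_0^6\to\infty$ and $\Xi=o(d_0)$. Theorem \ref{thm_main} gives $d(\bar x,x^*)=\|e_k\|+o(d_0)$, so $\mathcal R(f)\le W_k$. Any pair $(A,e_0)$ is realized by a quadratic, and $\|e_k\|/\|e_0\|$ does not change when $e_0$ is scaled. The supremum over quadratics is therefore $W_k$.

For $s\ge6$, Theorem \ref{thm_lower}(1) gives, for all small $d_0$, a starting point with
\[
\frac{d(\bar x,x^*)}{d_0}\ge\frac{\gamma}{\sqrt{\lambda_0}}\,d_0^{3-s/2}.
\]
This diverges if $s>6$. If $s=6$, it exceeds $W_k$ when $\lambda_0$ is small.

For $s\le2$, take $f(u)=\mu u^2/2$ on $\sR$ with $\eta=1$. The ratio $d(\bar x,x^*)/d_0$ depends only on $\lambda/d_0^2$. As this quantity tends to infinity, the weights become uniform and the ratio tends to
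\[
\frac{1-\sigma^{k+1}}{(k+1)\mu}>\frac1{1+k\mu}\ge W_k.
\]
The strict inequality is equivalent to $(1-\mu)^k(1+k\mu)<1$, which holds because $1+k\mu\le(1+\mu)^k$. This settles $s<2$ for every $\lambda_0$, and $s=2$ for large $\lambda_0$. \qed

\end{document}
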